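# Forward supervision provably trains large random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local contrastive rule, with a supervisor who acts only on the output and only forward in time, has been seen to train non-reciprocal dynamical networks without following the cost gradient. Whether it works for large systems and complex tasks was left open. We prove that it does for dense Gaussian networks of leaky logistic neurons with fixed heavy-tailed thresholds and weak noise, provided the output trajectory is clamped and the hidden couplings have a bounded tuning range. Every coupling is plastic, and the recurrent gain and hidden learning rate are arbitrary. If the required output drive is a fixed polynomial of filtered inputs, then with high probability the *total* cost of training is polylogarithmic in the number of trials, their duration and the inverse noise amplitude. A network of polynomial size suffices. It follows that every continuous causal drive on a compact set of inputs with a constant channel can be learned to any accuracy. The proof finds a readout that plasticity cannot spoil. It requires no alignment of the hidden updates with the gradient, and does not show that they help. If the clamp is replaced by a force, learning can diverge even without recurrence.

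## I. Introduction

A material or a nervous system that learns must adjust each interaction using information available on the spot. Contrastive rules do so by comparing a free response with one perturbed by a supervisor. At equilibrium this comparison is closely tied to the gradient of a cost [1,2], and it has been built into working circuits [3]. For nonlinear trajectories, known ways of obtaining the exact gradient from the same hardware rely on special structure, such as a means of reversing time [4,5].

Stern, Frim, Candás, Liu and Balasubramanian [6] proposed to do without that structure. Their *forward supervisor* perturbs the output and lets the dynamics spread the perturbation. They called such supervision Probably Approximately Right (PAR) when its updates correlate with the gradient on average. They established this correlation in a short-time limit and trained five families of models numerically. They left open when the process succeeds, and offered two scenarios. Larger systems and harder tasks might demand ever better gradients, or overparameterization might make a crude process sufficient.

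Existing theory does not decide between them. Convergence theorems for contrastive learning treat reciprocal circuits at steady state [7,8]. Song, Xu and Lafferty prove convergence of feedback alignment in the kernel regime, where hidden activities barely change [9]. Mean-field equations describe large changes under several rules [10]. For recurrent networks trained by gradient descent with bounded hidden weights, Agazzi, Lu and Mukherjee prove that the infinite-width limit is optimal *if* training converges [11]. Reservoir computing [12] avoids the difficulty by freezing the recurrent couplings.

Here we establish the second scenario for a large random version of the neuronal model of Ref. [6], with fixed heavy-tailed thresholds, weak noise and bounded hidden couplings. We assume neither that the dynamics is stable nor that training converges. The result covers large gains, where random networks are expected to be chaotic [13], and learning rates that change each neuron's input by order one in a single trial.

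The mechanism is particular to contrastive learning. A signal that is equal in the free and clamped runs cancels from the contrast. We show that a random network contains a chain of such signals, that the chain stores the input history, and that one fixed readout computes any given polynomial of its contents throughout training.

## II. Forward supervision of a random network

For vectors in $\mathbb R^N$ write $\langle a,r\rangle=N^{-1}\sum_i a_ir_i$ and $\|a\|^2=\langle a,a\rangle$. For signals on $[0,T]$ define the time average and the leaky filter,

$$\overline F=\frac1T\int_0^TF\,dt,\qquad (HF)(t)=\int_0^te^{-(t-t')}F(t')\,dt'.$$

The network has $d$ inputs $u_\mu$, $N$ hidden neurons $x_i$ and one output $y$. With $\phi(x)=1/(1+e^{-x})$, a hidden neuron transmits $r_i=\phi(x_i+\beta_i)$ and the output transmits $z=\phi(y)$. Collect all transmitted signals in $p=(r,u,z)$. The dynamics is

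$$
\begin{aligned}
dx_i&=\big[-x_i+(Uu)_i+I_i\big]dt+\sigma\,dB_i,\\
I_i&=(Jr)_i+b_iz+\sum_jm_jV_{ij}p_j,\\
\dot y&=-y+\langle a,r\rangle .
\end{aligned}\tag{1}
$$

Here $m_j=1/N$ for a hidden source and $m_j=1$ otherwise. The Brownian motions $B_i$ are independent across neurons and runs. Every run starts from $x=0$, $y=0$.

The initial couplings $J_{ij}\sim\mathcal N(0,g^2/N)$ and $U_{i\mu},b_i\sim\mathcal N(0,1)$ and the standard Cauchy thresholds $\beta_i$ are all independent. We call $(J,U,b,\beta)$ the *disorder*. The tunable degrees of freedom are $w=(a,V)$, initially zero. Thus every edge is tunable, while thresholds and leaks, unlike in Ref. [6], are fixed.

### A. The local rule

An *example* consists of a measurable input with $|u_\mu|\le u_0$ and a target $Y=HZ$ with $|Z|\le1$. We call $Z=\dot Y+Y$ the required *drive*.

A trial has two runs. The free run follows Eq. (1) and incurs the cost $\mathcal C=\overline{(Y-y^F)^2}$. In the clamped run the supervisor imposes

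$$y^C=y^F+\eta\,(Y-y^F),\tag{2}$$

as in Sec. III A of Ref. [6], and the hidden neurons respond. The couplings then follow the local rule of that work:

$$
a\leftarrow a+\frac\alpha\eta\,\overline{(y^C-y^F)\,r^F},\qquad
V_{ij}\leftarrow\Big[V_{ij}+\frac\kappa\eta\,\overline{(x_i^C-x_i^F)\,p_j^F}\Big]_R .\tag{3}
$$

The bracket clips its argument to $[-R,R]$, the tuning range of an edge.

### B. The learning theorem

We describe tasks through the filtered inputs $h=(Hu,H^2u,\dots,H^{L+1}u)$. The network is not given these signals. Let $f(h)$ be a polynomial, and call $L\ge0$ its memory depth.

**Theorem 1.** *Fix $d$, $u_0\ge1$, $g>0$, $R\ge0$ and $f$. There is a constant $C$, depending only on these, with the following property. Let $K,T\ge1$, $\sigma,\eta,\delta\in(0,1]$, $\alpha\in(0,\frac12]$ and $\kappa\in\mathbb R$, and set*

$$\Lambda=3KT/\sigma,\qquad \Gamma=\Lambda\,(1+|\kappa|/\eta).$$

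*Train on any $K$ examples chosen independently of the disorder and noise. If $N\ge(\Gamma/\delta)^C$, then with probability at least $1-\delta$,*

$$\sum_{k=1}^K\mathcal C_k\le4\sum_{k=1}^K\overline{\big(Z_k-f(h_k)\big)^2}+\frac C\alpha(\log\Lambda)^C.\tag{4}$$

*If $L=0$, then $\log\Lambda$ may be replaced by $\log 3K$.*

The training process does not know $f$. When $Z_k=f(h_k)$, the cost per trial is of order $1/K$ up to logarithms. The bound contains neither $N$ nor $\kappa$. It grows only polylogarithmically with $T$, although the gradient of a chaotic trajectory grows exponentially.

### C. A passive output

The first ingredient is the passivity argument of adaptive control [14], in the form of a worst-case loss bound for the delta rule [15].

Fix any $a^*\in\mathbb R^N$. In the free run of trial $k$ put $e=Y-y$, $\tilde a_k=a^*-a_k$ and $\varrho_k=Z_k-\langle a^*,r\rangle$. Then $\langle\tilde a_k,r\rangle=\dot e+e-\varrho_k$. Since $e(0)=0$ we have $\overline{e\dot e}\ge0$, and so

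$$2\,\overline{e\langle\tilde a_k,r\rangle}\ge2\mathcal C_k-2\,\overline{e\varrho_k}\ge\mathcal C_k-\overline{\varrho_k^2}.$$

Equations (2) and (3) give $\tilde a_{k+1}=\tilde a_k-\alpha\,\overline{er}$, and $\|\overline{er}\|^2\le\mathcal C_k$. For $\alpha\le\frac12$ it follows that

$$\|\tilde a_{k+1}\|^2\le\|\tilde a_k\|^2-\tfrac\alpha2\,\mathcal C_k+\alpha\,\overline{\varrho_k^2}.$$

Summing,

$$\sum_k\mathcal C_k\le\frac2\alpha\|a^*\|^2+2\sum_k\overline{\varrho_k^2}.\tag{5}$$

This holds for every realization. The choice $a^*=0$ gives the a priori bounds

$$\|a_k\|^2\le K/2,\qquad \sum_k\mathcal C_k\le2K.\tag{6}$$

### D. A protected readout

Equation (5) is useful only if a single $a^*$ works in every trial, even as the hidden network is rewired. Our main result is that such a vector exists.

**Theorem 2.** *Under the hypotheses of Theorem 1 there is a vector $a^*$, determined by the disorder before any example is seen, such that $\max_i|a_i^*|\le C(\log\Lambda)^C$ and, with probability at least $1-\delta$,*

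$$\sum_{k=1}^K\overline{\big(\langle a^*,r_k^F\rangle-f(h_k)\big)^2}\le1.\tag{7}$$

*If $L=0$, then $\log\Lambda$ may be replaced by $\log3K$.*

Theorem 1 follows by inserting Eq. (7) in Eq. (5). We prove Theorem 2 in Appendices A–D, using four ideas.

First, the term $(Uu)_i$ cancels from $x_i^C-x_i^F$, and $\beta_i$ does not appear there. In a large network, the field that a neuron learns is therefore nearly independent of its own input couplings and threshold. A suitable average over thresholds removes any such field and recovers polynomials of $Hu$.

Second, suppose a unit vector $q$ decodes a signal $\langle q,r\rangle$. The matrix $J$ feeds that signal back along $Jq$, which acts as a fresh vector of random input couplings. The decoded signal is nearly equal in both runs, so it too nearly cancels from the contrast. Iterating produces the memory $h$. Feedforward chains hidden in recurrent networks are known to store signals [16,17]. The point here is that this chain survives plasticity.

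Third, the cancellation is imperfect, and one might fear that training amplifies the remainder exponentially. However, the remainder is only a small shift of the neuron's noise. Its effect on the distribution of the learned field is small, whatever the subsequent dynamics.

Fourth, we must control a finite, possibly chaotic network for long times. We compare it with a coarse-grained network in relative entropy, so their trajectories never need to stay close. Changes of path measure are a classical tool for disordered dynamics [18].

## III. Consequences

### A. General causal tasks

Let $\mathcal U$ be a compact set of continuous inputs with $u_1\equiv1$. A *causal task* is a continuous map $u\mapsto Z[u]$ from $\mathcal U$ to continuous drives, both in the uniform norm, such that $Z[u](t)$ depends only on $u|_{[0,t]}$.

**Corollary 1.** *In the setting of Theorem 1, fix a causal task and draw inputs independently from any distribution on $\mathcal U$. For every $\varepsilon\in(0,1)$ there is a constant $C'$, depending only on $\varepsilon$, the task and $d,u_0,g,R$, such that the following holds. If $K\ge(C'/\alpha)(\log\Lambda)^{C'}$ and $N\ge\Gamma^{C'}$, the network at the start of a uniformly chosen trial has expected cost at most $\varepsilon$ on a fresh example.*

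*Proof.* The value $(Hu_1)(t)=1-e^{-t}$ determines $t$. The moments

$$(H^{\ell+1}u)(t)=\frac1{\ell!}\int_0^ts^\ell e^{-s}u(t-s)\,ds,\qquad \ell\ge0,$$

then determine $u|_{[0,t]}$. By compactness, $Z[u](t)$ is a continuous function of these coordinates. The Stone–Weierstrass theorem, used as in Ref. [19], gives a polynomial $f$ with $\sup|Z-f(h)|^2\le\varepsilon/12$.

Apply Theorem 1 with $\delta=\varepsilon/6$, and use Eq. (6) on the exceptional event. This gives $K^{-1}\sum_k\mathbb E\,\mathcal C_k\le\varepsilon$. Example $k$ and its noise are independent of $w_k$, so $\mathbb E\,\mathcal C_k$ is the cost on fresh data. ∎

By Markov's inequality, forward supervision in these networks is thus also Probably Approximately *Correct* [20].

### B. Networks without noise

Noise is unnecessary for fitting a finite set of analytic examples, although we then lose the polynomial bound on $N$.

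**Corollary 2.** *Let $\sigma=0$. Fix finitely many examples whose inputs are distinct, real analytic on $[0,T]$, and satisfy $u_1\equiv1$. For every $\varepsilon>0$ and $\alpha\in(0,\frac12]$ there is a $K_0$ such that, for every $K\ge K_0$, every fixed order of presentation and all $\kappa$ and $\eta$, the mean cost over $K$ trials is at most $\varepsilon$ with probability tending to one as $N\to\infty$.*

### C. Clamping and forcing

Reference [6] also describes the forward supervisor as a force on the output, which for a quadratic cost reads

$$\dot y^C=-y^C+\langle a,r^C\rangle+\eta\,(Y-y^F).\tag{8}$$

This filters the error once more before it reaches the rule, and passivity is lost.

**Proposition 1.** *Let $d=1$, $J=0$, $b=0$ and $\sigma=0$, and replace Eq. (2) by Eq. (8). For every $T$ there is an example, with smooth input and drive affine in $Hu$, on which repeated training makes the cost grow exponentially for every $\alpha>0$, with probability tending to one as $N\to\infty$.*

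Corollary 2 and Proposition 1 are proved in Appendix E.

## IV. The role of alignment

Theorem 1 allows either sign of $\kappa$. At any state where no bound on $V$ is reached, reversing this sign reverses the hidden update and hence its projection on the gradient. Alignment of the hidden updates therefore cannot be what secures Eq. (4).

An averaged form of the PAR condition follows instead as a consequence. In Corollary 1, let $\mathcal L(w)$ be the cost averaged over examples and noise at fixed disorder. It is continuously differentiable, because the vector field is smooth with bounded state derivatives. Let $G_k$ be its gradient averaged along the segment from $w_k$ to $w_{k+1}$, and let $k_*$ be the uniformly chosen trial. The sum below telescopes:

$$\mathbb E\sum_{k<k_*}(-G_k)\cdot(w_{k+1}-w_k)=\mathbb E\big[\mathcal L(0)-\mathcal L(w_{k_*})\big]\ge\mathbb E\,\overline{Y^2}-\varepsilon .$$

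The right side is positive whenever $\varepsilon$ is below the initial cost. The full update thus correlates with the descent direction on average over training.

## V. Discussion

For the networks studied here, size can stand in for an accurate gradient. The clamp makes the output passive, and the contrastive subtraction leaves intact a computation on which the output can rely.

The result has limits. The exponent $C$ grows with the degree and memory depth of the task, so the bounds say nothing about networks as small as those simulated in Ref. [6]. The guarantee concerns the average over a polynomial number of trials. The proof uses dense, independent couplings and an output connected to every neuron. It does not cover sparse networks or the oscillator, chemical and ecological models of Ref. [6].

We have also shown only that hidden plasticity cannot prevent learning. Whether it can reduce the size needed for a temporal task remains open. One practical test is to repeat a training run with the sign of the hidden updates reversed, since success alone is no evidence that hidden edges were assigned credit correctly.

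## Appendix A: Decoders that ignore a background field

In Appendices A–D, positive constants $c,C$ depend only on $d,u_0,g,R,f$ and may change from line to line. They do not depend on the large cutoff $S$, which is chosen in Appendix D. Put $\tau=e^{-S/2}$ and $D=(L+1)d$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let

$$\psi=\chi\Big/\!\int\!\chi,\qquad P_n(t)=\frac{(-t)^n}{n!}\,\chi(t/S).$$

Let $\xi$ be a standard Gaussian vector of dimension at most $D$, and $\beta$ an independent Cauchy variable. Denote the one-dimensional densities by $\rho_G$ and $\rho_C$. For a multi-index $\gamma$ of degree $|\gamma|\le\max(1,\deg f)$, define

$$A_\gamma(\xi,\beta)=\frac{-P'_{|\gamma|}(\beta)}{\rho_C(\beta)}\prod_j\frac{(-1)^{\gamma_j}\psi^{(\gamma_j)}(\xi^j)}{\rho_G(\xi^j)}.$$

Then $|A_\gamma|\le CS^C$, and $A_\gamma$ vanishes unless all $|\xi^j|\le2$.

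**Lemma 1.** *If all $|v_j|\le u_0$ and $s$ is independent of $(\xi,\beta)$, then*

$$\big|\mathbb E[A_\gamma\,\phi(\beta+\xi\cdot v+s)]-v^\gamma\big|\le C\tau\,\mathbb E\,e^{|s|/2}.$$

*Proof.* Put $n=|\gamma|$, and let $\Theta$ be an independent variable with distribution function $\phi$. Integration over $\beta$ gives

$$-\int P_n'(\beta)\,\phi(\beta+x)\,d\beta=\mathbb E\,P_n(\Theta-x).$$

Integration by parts in $\xi$ turns the expectation in the lemma into

$$v^\gamma\,\mathbb E\big[(-1)^nP_n^{(n)}(\Theta-\xi'\cdot v-s)\big],$$

where $\xi'$ has independent coordinates of density $\psi$. The function $(-1)^nP_n^{(n)}$ equals $1$ on $[-S,S]$ and is bounded uniformly in $S$. The error is therefore at most $C\Pr(|\Theta-\xi'\cdot v-s|>S)$. Since $|\xi'\cdot v|\le C$ and $\mathbb E\,e^{|\Theta|/2}<\infty$, Markov's inequality finishes the proof. ∎

Let $A_\circ$ be the decoder of dimension one and degree one, and set $\nu^2=\mathbb EA_\circ^2$. We have $cS\le\mathbb E|A_\circ|\le\nu\le CS^C$. Take $S$ large enough that $\nu\ge\max(1,g)$. Also $\mathbb E[A_\circ\mid\beta]=0$, because $\int\psi'=0$.

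We now build the chain. Let $\xi^1,\dots,\xi^d\in\mathbb R^N$ be the columns of $U$. For $n=1,\dots,Ld$ in turn, define

$$F^n_i=A_\circ(\xi_i^n,\beta_i)/\nu,$$

obtain $q_n$ by orthonormalizing $F^n$ against $q_1,\dots,q_{n-1}$ in $\langle\cdot,\cdot\rangle$, and set

$$\xi^{n+d}=Jq_n/g.\tag{A1}$$

Whenever a vector to be orthonormalized lies in the span of its predecessors, we use instead the first coordinate vector that does not.

The signals carried by the chain are

$$v_n=Hu_n\quad(n\le d),\qquad v_{n+d}=(g/\nu)\,Hv_n\quad(n\le Ld).\tag{A2}$$

They are equal in the two runs of a trial, and satisfy $|v_n|\le u_0$ and $|\dot v_n|\le2u_0$. They are rescaled coordinates of $h$, so $f(h)=\sum_\gamma f_\gamma v^\gamma$ with $|f_\gamma|\le CS^C$. Using decoders of dimension $D$, define

$$A=\sum_\gamma f_\gamma A_\gamma,\qquad a_i^*=A(\xi_i^1,\dots,\xi_i^D,\beta_i).\tag{A3}$$

Thus $|a_i^*|\le CS^C$.

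## Appendix B: A coarse-grained network

Condition on the examples and place the $2K$ runs end to end. Let $dX_i=I_i\,dt+\sigma\,dB_i$. Within each run,

$$x_i(t)=(UHu)_i(t)+\int_0^te^{-(t-t')}dX_i(t').$$

Given the disorder, $x,r,y,z,a,V$ and $I$ are therefore non-anticipating functionals of the path $X$. We define a second functional $\hat I$ of the same path.

Choose $\Delta\le\tau$ dividing $T$. This gives $Q=2KT/\Delta$ grid times $t_1,\dots,t_Q$. Let $t^-$ be the last grid time not after $t$, and put $n_*=Ld+Q$. We will have $n_*\le N$.

*Recurrent field.* At time $t_j$, obtain $q_{Ld+j}$ by orthonormalizing $r(t_j)$ against all earlier $q_n$, and extend Eq. (A1) to this index. Round each coefficient $\langle q_n,r(t^-)\rangle$ toward zero to a multiple $c_n(t)$ of $\Delta/\sqrt{n_*}$. Set $c_n=0$ for vectors not yet constructed. Then

$$\sum_nc_n^2\le1,\qquad\Big\|r(t^-)-\sum_nc_nq_n\Big\|\le\Delta .$$

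*Plastic field.* Sample $M=\lceil1/\Delta\rceil$ hidden indices, uniformly and independently of everything else. Let $l$ range over these samples, the inputs and the output. Give samples the weight $\hat m_l=1/M$ and the others $\hat m_l=1$. For an input let $\hat p_l=p_l$. Otherwise let $\hat p_l(t)$ be $p_l(t^-)$ rounded down to a multiple of $\Delta$, and write $\hat z$ for the output entry. Define $\hat V_{il}$ by Eq. (3) with $\hat p_l$ in place of $p_l$.

The coarse drift is

$$\hat I_i=g\sum_nc_n\xi_i^{n+d}+b_i\hat z+\sum_l\hat m_l\hat V_{il}\hat p_l.\tag{B1}$$

Let $\mathbb P$ and $\hat{\mathbb P}$ be the joint laws of the disorder, the samples and $X$, when $X$ has drift $I$ and $\hat I$ respectively. The second process is constructed explicitly, one grid interval at a time.

**Lemma 2.** $\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})\le N\Gamma^C\sqrt\Delta$.

*Proof.* Given the disorder and samples, both drifts are bounded. Girsanov's theorem [21] gives

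$$\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})=\frac N{2\sigma^2}\int_0^{2KT}\mathbb E_{\mathbb P}\|I-\hat I\|^2\,dt.\tag{B2}$$

The variable $W=1+\|J\|_{\rm op}+\|b\|+\sum_{n\le d}\|\xi^n\|$ has each moment bounded uniformly in $N$, and $\|Uu+I\|\le CW$. Moreover, $x$ is $H(Uu+I)$ plus an Ornstein–Uhlenbeck process with independent coordinates. Hence

$$\mathbb E\|x(t)\|^4\le C,\qquad\mathbb E\|x(t)-x(t^-)\|^4\le C\Delta^2.$$

The error in the recurrent field has norm at most $W(\|x(t)-x(t^-)\|+\Delta)$, so its mean square is at most $C\Delta$. Equation (6) gives $|\dot z|\le\sqrt K$ in both runs, so the error in $bz$ has mean square at most $CK\Delta^2$.

Under $\mathbb P$ the samples are independent of the dynamics. Replacing $N^{-1}\sum_{j\le N}V_{ij}r_j$ by its sample average therefore costs at most $R^2/M$ in mean square.

Finally, put $\omega(t)=\sum_l\hat m_l|p_l-\hat p_l|$. Then $\omega\le2$ and $\mathbb E\omega^2\le CK\Delta$, so $\mathbb E\omega^4\le CK\Delta$. Clipping is 1-Lipschitz. The remaining error in the plastic field thus has norm at most

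$$R\,\omega(t)+\frac{u_0|\kappa|}{\eta}\sum_{\text{earlier trials}}\overline{\|x^C-x^F\|\,\omega^F}.$$

By the Minkowski and Cauchy–Schwarz inequalities, its mean square is at most $\Gamma^C\sqrt\Delta$. Insert these bounds in Eq. (B2). ∎

## Appendix C: Independent neurons

A *type* $\theta$ lists the rounded values of $c_n$ and of the non-input $\hat p_l$ at all grid times, subject to $\sum_nc_n^2\le1$. The number of types is at most

$$\big(3\sqrt{n_*}/\Delta\big)^{Q(n_*+M+1)}\le\exp\big[(\Lambda/\Delta)^C\big].\tag{C1}$$

For a fixed type, define a *model neuron* $x^\theta$. Its data are independent standard Gaussians $b,\xi^1,\dots,\xi^{n_*+d}$, a Cauchy threshold $\beta$ and a Brownian motion $B$. Each run starts at zero and follows

$$dx^\theta=\Big[-x^\theta+\sum_{n\le d}\xi^nu_n+g\sum_nc_n\xi^{n+d}+b\hat z+\sum_l\hat m_l\hat V_l\hat p_l\Big]dt+\sigma\,dB.\tag{C2}$$

The $\hat V_l$ are updated from the neuron's own contrast. Note that $\beta$ does not enter Eq. (C2).

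Measure the departure of a type from the ideal chain by

$$\lambda_n=\sup_t|c_n(t)-v_n(t)/\nu|\qquad(1\le n\le Ld),$$

where the supremum covers all runs. Put $\lambda_n=0$ for $n\le0$.

**Lemma 3.** *Let $A_\gamma$ be a decoder in the coordinates $\xi^\Omega=(\xi^j)_{j\in\Omega}$, where $\Omega\subseteq\{1,\dots,D\}$. For every type and time,*

$$\big|\mathbb E[A_\gamma\,\phi(\beta+x^\theta(t))]-v(t)^\gamma\big|\le C\tau+CS^C\Lambda\max_{j\in\Omega}\lambda_{j-d}.$$

*Proof.* Put $s=x^\theta-\sum_{j\in\Omega}\xi^jv_j$. The subtracted term is equal in both runs, so $s$ has the same contrast as $x^\theta$. By Eq. (A2), $s$ solves the model-neuron equations, including the updates, with $\xi^\Omega$ set to zero and $dB$ replaced by

$$dB+\frac g\sigma\sum_{j\in\Omega,\;j>d}\xi^j\Big(c_{j-d}-\frac{v_{j-d}}\nu\Big)dt.\tag{C3}$$

Let $s_0$ be the solution without this shift. It is independent of $(\xi^\Omega,\beta)$. At each time it is the sum of a centered Gaussian of variance at most $du_0^2+g^2+2$ and a plastic term bounded by $Ru_0(d+2)$. Hence $\mathbb E\,e^{|s_0(t)|/2}\le C$, and Lemma 1 applies to $s_0$ with error $C\tau$.

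Now condition on $(\xi^\Omega,\beta)$ in the support of $A_\gamma$. The shift in Eq. (C3) is then deterministic, with rate at most $(2Dg/\sigma)\max_j\lambda_{j-d}$, and acts for a time $2KT$. By the Cameron–Martin formula and Pinsker's inequality, a shift changes Wiener measure in total variation by at most half the $L^2$ norm of its rate. Here this is at most $C\Lambda\max_j\lambda_{j-d}$.

The variables $s(t)$ and $s_0(t)$ are the same function of the shifted and unshifted data. Their conditional laws therefore obey the same bound. Since $0\le\phi\le1$ and $|A_\gamma|\le CS^C$, the lemma follows. ∎

To connect model neurons with the network, we use Gaussian conditioning [22] in the following form. Let $J$ be independent of a $\sigma$-field $\mathcal F$. Let $q_1,q_2,\dots$ be orthonormal, with each $q_n$ determined by $\mathcal F$ and $Jq_1,\dots,Jq_{n-1}$. Then the $Jq_n/g$ are independent standard Gaussian vectors, independent of $\mathcal F$. Indeed, given the earlier products, $J$ keeps its original law on the orthogonal complement of the earlier $q_n$.

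Under $\hat{\mathbb P}$ this applies with $\mathcal F$ generated by $U,b,\beta$, the samples and the driving Brownian motions, because Eq. (B1) uses $J$ only through products already formed. Consequently the data $(b_i,\beta_i,(\xi_i^n)_n,B_i)$, $i\le N$, are independent copies of the model neuron's data. Each $x_i$ equals $x^\theta$ evaluated on its own data, at the type $\theta$ that the network realizes.

## Appendix D: Proof of Theorem 2

The realized type depends on the data, so we control all types at once. Under $\hat{\mathbb P}$, let $\mathcal G$ be the event that:

1. For every type and grid time, the averages over $i$ of $a_i^*\phi(\beta_i+x_i^\theta)$ and of each $F_i^n\phi(\beta_i+x_i^\theta)$ are within $\tau$ of their expectations.
2. Every $\langle F^n,F^{n'}\rangle$ is within $\tau$ of its expectation, which is $1$ if $n=n'$ and $0$ otherwise.

These are averages of independent terms bounded by $CS^C$. Hoeffding's inequality and Eq. (C1) give

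$$\hat{\mathbb P}(\mathcal G^c)\le\exp\big[(\Lambda/\Delta)^C-cN\tau^2S^{-C}\big].\tag{D1}$$

On $\mathcal G$, condition 2 implies $\|q_n-F^n\|\le C\tau$ for $n\le Ld$, once $S$ is large. For the realized type we therefore have $c_n=\langle F^n,r\rangle+O(\tau)$ at grid times. Apply condition 1 and Lemma 3 with $\Omega=\{n\}$. Since $v_n$ changes by $O(\tau)$ between grid times,

$$\lambda_n\le C\tau+CS^C\Lambda\,\lambda_{n-d}.$$

This recursion runs along the chain and has only $L$ steps, however long the training. Iterate it, and then apply condition 1 and Lemma 3 to Eq. (A3). At every grid time,

$$|\langle a^*,r\rangle-f(h)|\le CS^C\Lambda^Le^{-S/2}.\tag{D2}$$

Choose $S=C_1\log\Lambda$, or $S=C_1\log3K$ if $L=0$. For $C_1$ large, the right side of Eq. (D2) is at most $1/(2\sqrt K)$. This choice also gives the stated bound on $a^*$. From now on constants may depend on $C_1$, and $\tau\ge\Lambda^{-C}$.

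Let $\mathcal B$ be the event that the left side of Eq. (D2) exceeds $1/(2\sqrt K)$ at some grid time. It is determined by the disorder and $X$. By Eq. (D1), once $N$ exceeds a fixed power of $\Lambda/\Delta$,

$$\hat{\mathbb P}(\mathcal B)\le\exp(-N\Lambda^{-C}).$$

Data processing for relative entropy, applied to the indicator of $\mathcal B$, and Lemma 2 now give

$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})+\log2}{\log[1/\hat{\mathbb P}(\mathcal B)]}\le\Gamma^C\Big(\sqrt\Delta+\frac1N\Big).\tag{D3}$$

It remains to treat times off the grid. Put $E_k(t)=\langle a^*,r_k^F(t)\rangle-f(h_k(t))$. The increment bound of Appendix B gives

$$\mathbb E_{\mathbb P}\sum_k\overline{\big(E_k(t)-E_k(t^-)\big)^2}\le\Lambda^C\Delta.\tag{D4}$$

Choose $\Delta$ dividing $T$ and within a factor two of $(\delta/\Gamma)^{C_2}$, with $C_2$ large. All requirements on $N$ then follow from $N\ge(\Gamma/\delta)^C$ with $C$ large enough. By Eq. (D3), $\mathbb P(\mathcal B)\le\delta/2$. By Markov's inequality, the sum in Eq. (D4) exceeds $1/4$ with probability at most $\delta/2$. Outside these two events,

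$$\sum_k\overline{E_k^2}\le2K\cdot\frac1{4K}+2\cdot\frac14=1.\qquad∎$$

## Appendix E: Zero noise and forcing

*Proof of Corollary 2.* Each curve $t\mapsto(Hu)(t)$ is injective, because its first coordinate is $1-e^{-t}$. By analyticity, two such curves meet at finitely many points. The drives are therefore given almost everywhere by one bounded Borel function of $Hu$. Polynomials are dense in $L^2$ of a compactly supported measure, so some $f$ with $L=0$ has $\overline{(Z-f(Hu))^2}\le\varepsilon/16$ on every example.

By the last assertion of Theorem 1, there is a $K_0$, independent of $\sigma,\kappa,\eta$, with the following property. For $K\ge K_0$ and each fixed $\sigma\in(0,1]$, the mean cost is at most $\varepsilon/2$ with probability tending to one.

Fix $K,\kappa,\eta$, and run the noisy and noiseless networks with the same disorder. With probability tending to one, $W$ and $N^{-1}\sum_i\sup_tB_i(t)^2$ are bounded independently of $N$. Give $V$ the norm $(N^{-1}\sum_{ij}m_jV_{ij}^2)^{1/2}$. By Eq. (6) and clipping, all states and couplings are then bounded in norm. The vector fields and updates are Lipschitz on this region, uniformly in $N$.

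Grönwall's inequality over the $2K$ runs shows that corresponding costs differ by at most $C''\sigma$, with $C''$ independent of $N$ and $\sigma$. Choose $\sigma$ so that $C''\sigma\le\varepsilon/2$. ∎

*Proof of Proposition 1.* Hidden contrasts vanish, so $V$ stays zero and $r_i=\phi(\beta_i+U_iv)$, where $v=Hu$. Put $\zeta=Z-\langle a,r\rangle$. The error is $e=H\zeta$, and Eq. (8) gives $y^C-y^F=\eta He$. Hence

$$\zeta_{k+1}=\Big(1-\frac\alpha T\mathcal K_NH^2\Big)\zeta_k,\qquad\zeta_1=Z,$$

where $\mathcal K_N$ is the integral operator with kernel $\langle r(t),r(t')\rangle$. It converges in probability, in Hilbert–Schmidt norm, to its mean $\mathcal K[v]$. This mean depends continuously on $v\in L^2$.

First let $v_0$ be the indicator of $E_1=[T/2,T/2+\epsilon]$, and let $E_0$ be the complement of $E_1$ in $[0,T]$. The nonzero eigenvalues of $\mathcal K[v_0]H^2$ are those of a $2\times2$ matrix $\mathsf{GM}$. Here $\mathsf G$ is the positive definite Gram matrix of $\phi(\beta)$ and $\phi(\beta+U)$, and

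$$\mathsf M_{ij}=\int_{E_i}H^2\mathbf 1_{E_j}\,dt.$$

The kernel of $H^2$ is $(t-t')e^{-(t-t')}$ for $t>t'$. Thus $\mathsf M_{00}\le T$ and $\mathsf M_{11}\le\epsilon^3/6$, while $\mathsf M_{01},\mathsf M_{10}\ge c_T\epsilon$ for some $c_T>0$. For small $\epsilon$ we get $\det\mathsf{GM}<0$, so there is a simple negative eigenvalue. Its eigenfunction is $f(v_0)$ for an affine $f$, which we scale so that $|f|\le1$ on $[0,1]$.

Now choose a smooth $v:[0,T]\to[0,1]$ with $v(0)=0$, close to $v_0$ in $L^2$. Set $u=\dot v+v$ and $Z=f(v)$. An isolated simple eigenvalue and its spectral projection are continuous in operator norm [23]. With probability tending to one, $\mathcal K_NH^2$ therefore has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$ and a left eigenvector $\ell$ with $\ell(Z)\ne0$. Then

$$|\ell(\zeta_k)|=|1-\alpha\lambda/T|^{k-1}|\ell(Z)|$$

grows exponentially. Since $\ell(\zeta_k)=\lambda^{-1}\ell(\mathcal K_NHe_k)$, so does the cost. ∎
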